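# Compressive PCA with Non-Quadratic Feature Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of principal component analysis (PCA) depends only on second moments, and compressive PCA accordingly sketches the data with quadratic features. We ask what other features can add. On some convex sample spaces they give a polynomial gain: features built from exterior products reach excess risk $\varepsilon$ with a sketch of the optimal size $\Theta(kd\varepsilon^{-2/3})$, whereas quadratic features need $\Theta(kd\varepsilon^{-4/3})$. Under polynomial spectral decay $\lambda_j\le j^{-\alpha}$, $\alpha>1$, the gain is at most polylogarithmic: every sketch made of $rd$ generalized moments has bias at least $\sqrt k\,r^{1/2-\alpha}/\mathrm{polylog}(d)$. This matches the guarantee of Gribonval, Blanchard, Keriven and Traonmilin.

## 1 Introduction

Compressive statistical learning (Gribonval et al., 2021) replaces a large training collection by the average of a feature function $\Phi$ with values in $\mathbb R^m$. Such sketches are easy to update and to merge, and the framework leaves the choice of $\Phi$ entirely free.

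For PCA with $k$ components in $\mathbb R^d$, Gribonval et al. take $\Phi(z)=\mathcal M(zz^T)$, where the linear map $\mathcal M$ has a restricted isometry property (RIP). With $m$ of order $rd$ and $r\ge2k$, their Theorem 4.1 bounds the excess risk by a sampling error plus a bias of order

$$\sqrt{k/r}\,\sum_{j>r/2}\lambda_j, \tag{1}$$

where the $\lambda_j$ are the eigenvalues of the covariance. If $\lambda_j\le j^{-\alpha}$, they deduce that $m\approx d\,n^{1/(2\alpha-1)}$ suffices to bring the bias down to the statistical error of $n$ samples.

Could features that are not quadratic do better? One may expect them to be useless, since the task ignores higher moments. We show that this expectation is false in general. It is correct, up to logarithms, in the scenario just described.

### 1.1 Inspiration from exterior algebra

Suppose we want to sketch $\mathbb E\,xy^T$, with $x\in\mathbb R^D$ and $y\in\mathbb R^s$. Regard $x$ as an element of the exterior power $\Lambda^q\mathbb R^s$. The product $y\wedge x$ then has at most $Ds/q$ coordinates, and

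$$\langle v\wedge u,\;y\wedge x\rangle=\langle v,y\rangle\langle u,x\rangle-\langle\iota_yu,\;\iota_vx\rangle, \tag{2}$$

where $\iota_v$ is the adjoint of $v\wedge\cdot$. The first term on the right is the one we want. For typical unit vectors $u,x$, the second is $O(q/s)$ for all unit $v,y$. A nonlinear encoding can make *every* vector typical while preserving $\langle u,x\rangle$.

### 1.2 Contributions

- We construct **exterior features** that determine a cross-covariance within $O(1/r)$ in operator norm from $rD$ moments, for large $D$. Quadratic features cannot beat order $1/\sqrt r$.
- We deduce a **polynomial separation for PCA**, with matching bounds for both kinds of features (Theorem 3.2).
- We prove a **lower bound for arbitrary features** that matches (1), up to logarithms, under spectral decay (Theorem 4.1).

We also answer a question of Gribonval et al. on the rank-$k$ model: the factor $\sqrt k$ in its bias bound can be removed (Proposition 4.2).

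### 1.3 Related work

**Linear measurements of matrices.** The limits of quadratic features are described by Gelfand widths of Schatten classes (Carl and Defant, 1997; Chávez-Domínguez and Kutzarova, 2015; Hinrichs et al., 2021). These results do not constrain other features, and Theorem 3.2 shows that they cannot be transferred by a general reduction. We know of no earlier separation of this kind.

**Streaming.** Ghashami et al. (2016) prove that relative error $\varepsilon$ requires space $\Omega(kd/\varepsilon)$. Their Frequent Directions summary is not an average of features. With $rd$ numbers it has excess risk $O(kr^{-\alpha})$ when the empirical spectrum satisfies $\lambda_j\le j^{-\alpha}$. An argument that only counts stored numbers therefore cannot prove Theorem 4.1.

**Borrowed tools.** Identity (2) is the canonical anticommutation relation. Our encodings are Kashin representations (Kashin, 1977) for a new norm, and the use of three orthogonal Kashin subspaces is classical (Pisier, 1986). The lower bound isolates one polynomial degree as in the logarithmic bound on K-convexity (Pisier, 1989). It averages over random subspaces in the spirit of Klartag and Regev (2011). It also uses the golfing scheme of Gross (2011) and iterated matrix Khintchine inequalities (Haagerup and Pisier, 1993).

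### 1.4 Outline

Section 2 defines the optimal bias. Sections 3 and 4 state the construction and the lower bound, and Section 5 gives the ingredients of the latter. Section 6 lists open questions. The proofs are in the Appendix.

## 2 A minimax framework for compressive PCA

Let $\pi$ be a centered distribution on a bounded set $\mathcal Z\subset\mathbb R^d$, with covariance $\Sigma_\pi$. The excess risk of an orthogonal projector $P$ of rank $k$ is

$$\Delta\mathcal R(\pi,P)=\sum_{j\le k}\lambda_j(\Sigma_\pi)-\langle\Sigma_\pi,P\rangle .$$

A *feature function* is any bounded measurable $\Phi:\mathcal Z\to\mathbb R^m$. Its sketching operator is $\mathcal A(\pi)=\int\Phi\,d\pi$. We call $\Phi$ *quadratic* if its coordinates are polynomials of degree at most two.

**Definition 2.1 (Optimal bias).** For a class $\mathcal P$ of distributions, let

$$\mathcal E_m(\mathcal P)=\inf_{\Phi,\ \mathtt{Learn}}\ \sup_{\pi\in\mathcal P}\ \Delta\mathcal R\big(\pi,\mathtt{Learn}(\mathcal A(\pi))\big),$$

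where $\mathtt{Learn}$ is any map from $\mathbb R^m$ to projectors of rank $k$. Restricting to quadratic $\Phi$ defines $\mathcal E^{\rm quad}_m(\mathcal P)$.

**Remark 2.2.** One $\Phi$ must serve all of $\mathcal P$. This is the form of the guarantees of Gribonval et al.: once the RIP holds, they bound the excess risk by $\beta+K\|\mathcal A(\pi)-\mathcal A(\hat\pi_n)\|$ for every $\pi$ and every training collection. Each of our lower bounds exhibits two distributions with the same sketch, so it bounds the worst-case $\beta$ from below whatever $K$ is.

The next lemma turns such a pair into excess risk.

**Lemma 2.3.** *Let $\mathcal Z$ contain the centered ball of radius $R$, and let $\pi_\pm$ have covariances $\bar\Sigma\pm\Delta$. Assume that*

- *$\Delta$ has $k$ eigenvalues at least $\theta>0$ and $k$ eigenvalues at most $-\theta$;*
- *$\bar\Sigma$ has fewer than $k/2$ eigenvalues above $2R^2/k$.*

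*Then there is a symmetric distribution $\pi_0$ on $\mathcal Z$, supported in a subspace of dimension at most $2k$, such that every $P$ has excess risk at least $k\theta/10$ for one of the mixtures $\frac15\pi_\pm+\frac45\pi_0$.*

## 3 Outperforming second moments

Throughout, $c$ and $C$ denote positive constants, universal unless stated otherwise.

**Theorem 3.1 (Exterior features).** *Let $1\le q<s$ and $D\ge\binom sq+Cs^4$. There are Borel maps $\Phi_\wedge,\psi:\mathbb R^D\times\mathbb R^s\to\mathbb R^m$, with $m\le4Ds/q$, such that for all $x,y$ and all unit vectors $u,v$,*

$$\big|\langle\psi(u,v),\Phi_\wedge(x,y)\rangle-\langle u,x\rangle\langle v,y\rangle\big|\le625\,\frac qs\,\|x\|\|y\| .$$

*Moreover $\|\psi(u,v)\|\le25$ and $\|\Phi_\wedge(x,y)\|\le25\|x\|\|y\|$.*

We apply this to data with a few large coordinates and many small ones. Let $t\ge6$ be an integer, $\tau=t^{-1/2}$ and $s=kt^2$. Let $\mathcal P_\tau$ be the class of all centered distributions on

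$$\mathcal Z_\tau=\{(x,y)\in\mathbb R^D\times\mathbb R^s:\ \|x\|\le\tau,\ \|y\|\le1\},\qquad d=D+s .$$

**Theorem 3.2 (Separation).** *Let $k\ge1$, $D\ge(kt)^{Ct}$ and $\varepsilon=\tau^3/100$. Up to universal constant factors,*

$$\min\{m:\mathcal E_m(\mathcal P_\tau)\le\varepsilon\}\asymp\frac{kd}{\varepsilon^{2/3}},\qquad\min\{m:\mathcal E^{\rm quad}_m(\mathcal P_\tau)\le\varepsilon\}\asymp\frac{kd}{\varepsilon^{4/3}} .$$

**Discussion:**

- **Cross-covariances.** For $\|x\|,\|y\|\le1$, Theorem 3.1 determines $\mathbb E\,xy^T$ within $O(1/r)$ in operator norm from $rD$ moments. If $s\ge8r$, any $rD$ quadratic features leave an ambiguity of order $1/\sqrt r$ (apply Lemma C.1 with $k=1$ to $8r$ coordinates of $y$).
- **Sample complexity.** The gain does not rely on high precision. Since $\psi$ and $\Phi_\wedge$ are bounded by constants, using $n$ samples adds an error $O(1/\sqrt n)$.
- **Dimension.** The required $D$ is polynomial in $k$ but exponential in $t$. The splitting of the coordinates is known to the designer of the features.

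## 4 A lower bound under spectral decay

Fix $A\ge1$ and a profile $1\ge\bar\lambda_1\ge\dots\ge\bar\lambda_d\ge d^{-A}$ such that $j\bar\lambda_j$ is nonincreasing. Let $\mathcal P(\bar\lambda)$ be the class of centered distributions on the unit ball with $\lambda_j(\Sigma_\pi)\le\bar\lambda_j$ for all $j$.

**Theorem 4.1.** *There are $c,C$ depending only on $A$ with the following property. Let $d\ge2$, let $1\le k\le r\le cd/\log^4d$ be integers, and put $r^+=\lceil Cr\log^4d\rceil$. Then*

$$\mathcal E_{rd}(\mathcal P(\bar\lambda))\ \ge\ c\sqrt{kr}\;\bar\lambda_{r^+}.$$

*In particular, if $\bar\lambda_j=j^{-\alpha}$ with $\alpha>1$ and $r\ge Ck$, then with constants depending on $\alpha$,*

$$\frac{c\,\sqrt k\,r^{1/2-\alpha}}{\log^{4\alpha}d}\ \le\ \mathcal E_{rd}(\mathcal P(\bar\lambda))\ \le\ \mathcal E^{\rm quad}_{rd}(\mathcal P(\bar\lambda))\ \le\ C\sqrt k\,r^{1/2-\alpha}.$$

The last inequality is (1), due to Gribonval et al.

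**Discussion:**

- **Root-$n$ consistency.** In the range of the theorem, a bias of order $\sqrt{k/n}$ requires $m\ge d\,n^{1/(2\alpha-1)}/\mathrm{polylog}(d)$. No choice of features or decoder improves the exponent obtained by Gribonval et al.
- **The cost of averaging.** For fixed $k$, Frequent Directions reaches this accuracy with $O(d\,n^{1/(2\alpha)})$ numbers. Moment sketches are thus polynomially larger than general summaries.

One part of the guarantee of Gribonval et al. can be improved. For the natural model $r=k$, their bias is of order $\sqrt k\,\mathcal R^\star$, where $\mathcal R^\star=\sum_{j>k}\lambda_j(\Sigma_\pi)$, and they ask whether the factor $\sqrt k$ is necessary. It is not.

**Proposition 4.2.** *Let $\mathcal M$ satisfy $|\|\mathcal M(N)\|^2-\|N\|_F^2|\le\delta\|N\|_F^2$ for all $N$ of rank at most $2k$, with $\delta<1$. Let $\hat\Sigma$ minimize $\|\mathcal M(\cdot)-\mathbf y\|$ over positive semidefinite matrices of rank at most $k$, and let $\hat P$ project onto $k$ leading eigenvectors of $\hat\Sigma$. Then*

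$$\Delta\mathcal R(\pi,\hat P)\le C_\delta\big(\mathcal R^\star+\sqrt k\,\|\mathcal M(\Sigma_\pi)-\mathbf y\|\big).$$

## 5 Establishing the lower bound for arbitrary features

To prove Theorem 4.1 we build a signed measure that annihilates $\Phi$. Spectral decay forces it to be supported, up to negligible mass, in a subspace of dimension about $r$.

Let $D=\lfloor d/2\rfloor$ and $L=\log d$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^D\times\mathbb R^D$. Write $\mathcal S(N)=\begin{pmatrix}0&N\\N^T&0\end{pmatrix}$. We fix $K\ge1$. The constants in this section depend on $K$, and $d$ is sufficiently large.

### 5.1 Linearizing the features in a small subspace

Smoothing with isotropic noise would destroy the spectral decay. We show that $O(\log d)$ random directions already make any features behave like bilinear ones.

**Lemma 5.1.** *Let $\phi:\mathbb R^{2D}\to\mathbb R^p$, $p\le d^2$, have orthonormal coordinates in $L^2(\gamma)$, and let $\mathcal N$ be a null set. There are*

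- *a matrix $G$ with at most $CL$ columns and $\|G\|\le2\sqrt d$,*
- *a linear map $\mathcal M:\mathbb R^{D\times D}\to\mathbb R^p$ with $\|\mathcal M\|\le d^2$,*
- *signed measures $\nu_{x,y}$ of total variation at most $CL^2$,*

*with the following properties.*

1. *$\nu_{x,y}$ is supported on points $\rho\,(x,\pm y)+Gz$ with $|\rho|\le\frac12$ and $\|z\|\le1$. For almost all $(x,y)$, $|\nu_{x,y}|(\mathcal N)=0$.*
2. *$\int ww^T\,d\nu_{x,y}(w)=2\mathcal S(xy^T)$.*
3. *$\mathbb E_{(x,y)\sim\gamma}\big\|\int\phi\,d\nu_{x,y}-\mathcal M(xy^T)\big\|\le d^{-K}$.*

### 5.2 A kernel element made of Gaussian pairs

Lemma 5.1 only describes typical pairs $(x,y)$, and Theorem 3.1 shows that features can exploit the atypical ones. An arbitrary low-rank element of $\ker\mathcal M$ is therefore not enough. We need one assembled from typical pairs.

**Lemma 5.2.** *Let $k\le r\le cd/L^4$, and let $\mathcal M:\mathbb R^{D\times D}\to\mathbb R^p$ be linear with $p\le4rD$ and $\|\mathcal M\|\le d^2$. There are at most $CrL^4$ real numbers $c_i$, with $\sum|c_i|\le C\sqrt{kr}\,L^2$, and dependent random pairs $(x_i,y_i)$, each of law $\gamma$, such that with probability at least $3/4$ the matrix $H=\sum c_ix_iy_i^T$ satisfies*

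$$\|\mathcal M(H)\|\le d^{-K},\qquad\sigma_k(H)\ge D/8 .$$

The proof uses that $x$ and $y$ have the same dimension, which is what fails in Section 3.

## 6 Conclusion and perspectives

Whether non-quadratic features help compressive PCA depends on the class of distributions. They save a polynomial factor when two very unequal groups of coordinates are known in advance. They save at most logarithmic factors when only a polynomial spectral decay is known.

**Logarithmic factors?** Theorem 4.1 is weak when $r$ is only polylogarithmic in $d$. Exterior features operate in that regime, and we do not know whether they can help there.

**Smaller dimensions and algorithms?** We do not know whether the separation of Theorem 3.2 occurs with $D$ polynomial in $t$. We have also not addressed the computational cost of its decoder.

# Appendix

## A Notations and classical results

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\sigma_j$ is the $j$-th singular value. Linear maps on matrices are normed using $\|\cdot\|_F$. The projector onto a subspace $X$ is $\Pi_X$.

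We use Weyl's inequality $\sigma_{i+j-1}(M+N)\le\sigma_i(M)+\sigma_j(N)$, concentration on Gaussian space and on the rotation group, and the usual bounds on extreme singular values of Gaussian matrices. We also use the following.

**(F1)** (Gordon, 1985.) Let $|\cdot|$ be a norm on $\mathbb R^h$ bounded by the Euclidean norm. For standard Gaussian $G\in\mathbb R^{h\times h'}$ and $g\in\mathbb R^h$, we have $\mathbb E\min_{\|w\|=1}|Gw|\ge\mathbb E|g|-\sqrt{h'}$.

**(F2)** (Carl and Defant, 1997.) There is a linear map $\mathbb R^{D\times D}\to\mathbb R^{rD}$ on whose kernel $\|N\|_F\le C\|N\|_*/\sqrt r$.

**(F3)** (Tropp, 2012.) For $p_1\times p_2$ matrices $M_a$ and independent standard Gaussians $g_a$,

$$\mathbb P\Big(\Big\|\sum g_aM_a\Big\|>u\Big)\le(p_1+p_2)e^{-u^2/2v},\qquad v=\max\Big(\Big\|\sum M_aM_a^T\Big\|,\Big\|\sum M_a^TM_a\Big\|\Big).$$

**(F4)** (Tropp, 2012.) Take $b$ i.i.d. positive semidefinite $p\times p$ matrices of norm at most $B$, whose mean has norm at most $1$. Their average is within $1/4$ of the mean with probability at least $1-2pe^{-cb/B}$.

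**(F5)** (Mehler's formula.) Let $g,g'$ be jointly Gaussian standard vectors with $\mathbb E\,gg'^T=\varrho I$, and let $f=\sum_\ell f_\ell$ be the Hermite expansion of $f$ by degree. Then $\mathbb Ef(g)f(g')=\sum_\ell\varrho^\ell\|f_\ell\|_2^2$.

## B Proof of Lemma 2.3

Put $\Lambda=2R^2/k$. Let $E$ be spanned by the $j<k/2$ eigenvectors of $\bar\Sigma$ with eigenvalue above $\Lambda$. By counting dimensions, $E^\perp$ contains subspaces $F_\pm$ of dimension $k-j$ on which the quadratic form $\pm\Delta$ is at least $\theta$.

Let $Q$ be the positive part of $\Lambda I-\bar\Sigma$, let $\Pi$ project onto $Q^{1/2}(F_++F_-)$, and set $\Sigma_0=Q^{1/2}\Pi Q^{1/2}$. Then $0\preceq\Sigma_0\preceq Q$, and $\Sigma_0f=Qf$ for $f\in F_\pm$.

Hence $S=\bar\Sigma+\Sigma_0$ agrees with $\bar\Sigma$ on $E$, is at most $\Lambda$ on $E^\perp$, and acts as $\Lambda$ on $F_\pm$. The projectors $P_\pm$ onto $E\oplus F_\pm$ therefore both maximize $\langle S,P\rangle$. For every $P$,

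$$\langle S+\Delta,P_+-P\rangle+\langle S-\Delta,P_--P\rangle\ \ge\ \langle\Delta,P_+-P_-\rangle\ \ge\ 2(k-j)\theta\ \ge\ k\theta .$$

The matrix $\Sigma_0/4$ has rank at most $2k$ and trace at most $R^2$. It is thus the covariance of a symmetric distribution $\pi_0$ on the ball of radius $R$. The two mixtures have covariances $(S\pm\Delta)/5$, so their excess risks add up to at least $k\theta/5$. ∎

## C Proofs of Theorems 3.1 and 3.2

### Proof of Theorem 3.1

Let $\mathcal V=\Lambda^q\mathbb R^s\otimes\mathbb R^b$, with $b$ chosen so that $h=\dim\mathcal V$ lies in $[3D,4D]$. Exterior and interior products act on the first factor. Identity (2) holds on $\mathcal V$, because $\iota_v(y\wedge\xi)=\langle v,y\rangle\xi-y\wedge\iota_v\xi$.

**A norm that measures typicality.** Let $\Gamma(\xi)$ be the $s\times s$ Gram matrix of the vectors $\iota_{e_i}\xi$, and define

$$\mathsf p(\xi)=\sqrt{s/q}\,\max_{\|v\|=1}\|\iota_v\xi\|=\sqrt{(s/q)\|\Gamma(\xi)\|}.$$

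Since $\operatorname{tr}\Gamma(\xi)=q\|\xi\|^2$, we have $\mathsf p\ge\|\cdot\|$. So the dual norm satisfies $\mathsf p^*\le\|\cdot\|$.

For a standard Gaussian $g\in\mathcal V$, we have $\mathbb E\,\Gamma(g)=(hq/s)I$. Each entry of $\Gamma(g)$ is the quadratic form of a contraction, so it has variance at most $2h$. As $h\ge Cs^4$,

$$\mathbb E\,\mathsf p(g)^2\le h+s^2\sqrt{2h}\le1.01\,h .$$

From $\|g\|^2\le\mathsf p(g)\mathsf p^*(g)$ and Cauchy–Schwarz,

$$\mathbb E\,\mathsf p^*(g)\ge(\mathbb E\|g\|)^2/\mathbb E\,\mathsf p(g)\ge0.99\sqrt h .$$

**Encodings.** Apply (F1) with $h'=h-D\le3h/4$. By concentration, with probability more than $1/2$ we have both $\min_{\|w\|=1}\mathsf p^*(Gw)\ge0.08\sqrt h$ and $\|G\|\le2\sqrt h$. Thus, with probability more than $1/2$, $\mathsf p^*\ge\|\cdot\|/25$ on a uniformly random subspace of codimension $D$.

Rotate three mutually orthogonal $D$-dimensional subspaces at random. We obtain $F_0,F_1,F_2$ such that this inequality holds on both $F_1^\perp$ and $F_2^\perp$. By duality, for $i=1,2$,

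$$\min_{f\in F_i}\mathsf p(\xi+f)=\max\{\langle\xi,w\rangle:w\in F_i^\perp,\ \mathsf p^*(w)\le1\}\le25\|\xi\| .$$

Identify $\mathbb R^D$ with $F_0$. Let $a_i(x)$ be the point of least Euclidean norm in the nonempty compact convex set $\{\xi\in x+F_i:\mathsf p(\xi)\le25\|x\|\}$. These maps are Borel, and orthogonality gives $\langle a_1(u),a_2(x)\rangle=\langle u,x\rangle$.

**Features.** Set

$$\Phi_\wedge(x,y)=y\wedge a_2(x),\qquad\psi(u,v)=v\wedge a_1(u).$$

They take values in a space of dimension $h(s-q)/(q+1)\le4Ds/q$, and they satisfy the stated norm bounds. By (2), the error equals

$$|\langle\iota_ya_1(u),\iota_va_2(x)\rangle|\le\frac qs\,\|y\|\,\mathsf p(a_1(u))\,\mathsf p(a_2(x))\le625\,\frac qs\,\|x\|\|y\|.\qquad∎$$

### Proof of Theorem 3.2

We show that the two minimal sizes are of order $ktD$ and $kt^2D$.

**Upper bounds.** Let $r=C_0kt$ for a large integer constant $C_0$, and $q=\lfloor s/r\rfloor\le t$. Use three groups of features:

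- the entries of $yy^T$;
- the map of (F2) applied to $xx^T$;
- $\Phi_\wedge(x,y)$, or the entries of $xy^T$ if $q=0$.

The hypothesis on $D$ makes Theorem 3.1 applicable, and the total size is $O(rD)$.

Let the learner return an optimal projector $P'$ for some $\pi'\in\mathcal P_\tau$ with the observed sketch. In $\Sigma_\pi-\Sigma_{\pi'}$, the $yy$ block vanishes, the $xx$ block has Frobenius norm at most $C\tau^2/\sqrt r$, and the $xy$ block has operator norm at most $1250\,\tau/r$. If $P$ is optimal for $\pi$, then

$$\Delta\mathcal R(\pi,P')\le\langle\Sigma_\pi-\Sigma_{\pi'},P-P'\rangle\le C\tau^2\sqrt{k/r}+C\tau k/r\le\tau^3/100 .$$

Replacing $\Phi_\wedge$ by $xy^T$ gives quadratic features of size $O(sD)=O(kt^2D)$.

**Lower bound for quadratic features.** We use a standard averaging argument.

**Lemma C.1.** *Let $2k\le s\le D$, and let $F\subset\mathbb R^{D\times s}$ be a subspace of dimension at most $Ds/8$. Some $N\in F^\perp$ has $\|N\|_F^2\le2k$ and $\sigma_k(N)\ge1/2$.*

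*Proof.* A uniformly random partial isometry $T$ of rank $2k$ has $\mathbb E\|\Pi_FT\|_F^2=2k\dim F/(Ds)\le k/4$. Choose $T$ with $\|\Pi_FT\|_F^2\le k/4$ and let $N=T-\Pi_FT$. Then $\sigma_k(N)\ge1-\sigma_{k+1}(\Pi_FT)\ge1/2$. ∎

Given $m\le Ds/8$ quadratic features, let $F$ be spanned by the coefficient matrices of their $xy$ terms. Take $N=\sum\sigma_ju_jv_j^T$ from the lemma and put $p_j=\sigma_j/\sqrt{2ks}$. Then $\sum p_j\le1$ and $\sum p_j^2\le1/s$.

Let $\pi_\pm$ be the symmetrization of the distribution with mass $p_j$ at $(\pm\tau u_j,v_j)$ and the remaining mass at $0$. The two sketches coincide.

Here $\Delta=\tau\mathcal S(N)/\sqrt{2ks}$, so we may take $\theta=\tau^3/(3k)$. Also $\|\bar\Sigma\|_F^2\le2/s=2\tau^4/k$, so fewer than $k/2$ eigenvalues of $\bar\Sigma$ exceed $2\tau^2/k$. Lemma 2.3 with $R=\tau$ gives excess risk at least $\tau^3/30$.

**Lower bound for arbitrary features.** Put $s'=kt$. Let $\mathcal C$ be the convex set of symmetrizations of distributions on $\mathcal Z_\tau$ under which $y$ is uniform on $\{e_1,\dots,e_{s'}\}$. Their $xy$ blocks are exactly the matrices $\tau X/s'$, where $X\in\mathbb R^{D\times s'}$ has columns of norm at most one.

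Let $\check\pi$ be the image of $\pi$ under $x\mapsto-x$, and let $\mathcal A'(\pi)=\mathcal A(\pi)-\mathcal A(\check\pi)$. The set $\mathcal A'(\mathcal C)\subset\mathbb R^m$ is bounded, convex and symmetric.

Two independent uniform orthonormal $s'$-frames satisfy $\|X-X'\|_F^2\ge s'$ except with probability $e^{-cs'D}$. Hence there are $e^{c's'D}$ frames that are pairwise separated in this sense.

Suppose $201^m<e^{c's'D}$. By comparing volumes, there are $\pi_1,\pi_2\in\mathcal C$ corresponding to two of these frames, and $\pi_3\in\mathcal C$, with

$$\mathcal A'(\pi_1)-\mathcal A'(\pi_2)+\tfrac1{100}\mathcal A'(\pi_3)=0 .$$

Then $\pi_+=(\pi_1+\check\pi_2+\frac1{100}\pi_3)/2.01$ and $\pi_-=\check\pi_+$ have the same sketch, and

$$\Delta=\frac{\tau}{2.01\,s'}\,\mathcal S\big(X_1-X_2+\tfrac1{100}X_3\big).$$

Since $\|X_1-X_2\|\le2$, at least $3s'/16$ singular values of $X_1-X_2$ are at least $1/2$. At most $s'/625$ singular values of $X_3/100$ exceed $1/4$. The sum therefore has at least $s'/6\ge k$ singular values that are at least $1/4$, and we may take $\theta=\tau/(9s')$.

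The matrix $\bar\Sigma$ is block diagonal. Its $yy$ block has norm $\tau^2/k$ and its $xx$ block has trace at most $\tau^2$. Lemma 2.3 gives excess risk at least $\tau^3/90$. So $m\ge cktD$ is necessary. ∎

## D Proofs of Lemmas 5.1 and 5.2 and of Theorem 4.1

Let $J=\lceil C_1L\rceil$, where $C_1$ is large in terms of $K$.

### Proof of Lemma 5.1

By Bernstein's inequality, $|f''(0)|\le CJ^2\sup_{[-1/2,1/2]}|f|$ for polynomials $f$ of degree at most $J$. By Hahn–Banach, there is a signed measure $\omega$ on $[-\frac12,\frac12]$, with $\|\omega\|\le CJ^2$, such that $\int f\,d\omega$ is the coefficient of $\rho^2$ in $f(\rho)$ for all these $f$.

Let $G$ be a standard Gaussian $2D\times J$ matrix, and let $z$ be uniform on $\{\pm J^{-1/2}\}^J$. Write $\bar\rho=\sqrt{1-\rho^2}$ and define

$$\nu_w=\int\mathbb E_z\,\delta_{\rho w+\bar\rho Gz}\,d\omega(\rho),\qquad\nu_{x,y}=\nu_{(x,y)}-\nu_{(x,-y)} .$$

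**Low degrees.** Let $f$ be a polynomial of degree at most $J$ on $\mathbb R^{2D}$. Odd powers of $\bar\rho$ cancel in $\mathbb E_zf(\rho w+\bar\rho Gz)$, so this is a polynomial in $\rho$ of degree at most $J$. Its $\rho^2$ coefficient is a quadratic form in $w$ plus a constant.

Hence $\int f\,d\nu_{x,y}$ is bilinear in $(x,y)$. Taking $f(w)=ww^T$ gives property 2. Let $\phi_{\le J}$ be the part of $\phi$ of Hermite degree at most $J$, and define $\mathcal M$ by $\mathcal M(xy^T)=\int\phi_{\le J}\,d\nu_{x,y}$.

**High degrees.** Let $w\sim\gamma$ be independent of $G$. The vectors $\rho w+\bar\rho Gz$ and $\rho'w+\bar\rho'Gz'$ are standard Gaussian with correlation $\rho\rho'+\bar\rho\bar\rho'\langle z,z'\rangle$. This is at most $1/2$ in absolute value unless $|\langle z,z'\rangle|>1/4$, which has probability at most $2e^{-J/32}$ for independent $z,z'$. By (F5),

$$\mathbb E_{w,G}\Big\|\int(\phi-\phi_{\le J})\,d\nu_w\Big\|^2\le p\,\|\omega\|^2\big(2^{-J}+2e^{-J/32}\big)\le d^{-2K-1}.$$

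**Choice of $G$.** We also have

$$\mathbb E_G\|\mathcal M\|^2\le\mathbb E_{G,x,y}\|\mathcal M(xy^T)\|^2\le4p\|\omega\|^2,\qquad\mathbb E_{G,x,y}|\nu_{x,y}|(\mathcal N)=0 .$$

Moreover $\|G\|\le2\sqrt d$ with high probability. By Markov's inequality, some $G$ satisfies all the requirements. ∎

### A splitting lemma

Let $W(u,v,x,y)$ be a four-linear form on $\mathbb R^D$, with arguments numbered $1$ to $4$. For $I\subset\{1,2,3,4\}$, let $\|W\|_I$ be the operator norm of $W$ as a matrix with rows indexed by the arguments in $I$ and columns indexed by the others. Put

$$[W]=\max\big(\|W\|_{\{1\}},\|W\|_{\{2\}},\|W\|_{\{3\}},\|W\|_{\{4\}},\|W\|_{\{1,2\}}\big).$$

**Lemma D.1.** *One can write $W=W'+W''$ so that, for independent standard Gaussian $u,v,y$, with probability at least $1-d^{-5}$,*

$$\|W'(u,\cdot,\cdot,y)\|\le CL\,[W],\qquad\|W''(\cdot,v,\cdot,y)\|\le CL\,[W].$$

*Proof.* Assume $[W]=1$. The singular value decomposition for $I=\{1,4\}$ reads

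$$W(u,v,x,y)=\sum_js_j\,(u^TM_jy)(v^TN_jx),$$

with orthonormal families $(M_j)$ and $(N_j)$. The four bounds $\|W\|_{\{i\}}\le1$ say that

$$\sum s_j^2M_jM_j^T,\quad\sum s_j^2M_j^TM_j,\quad\sum s_j^2N_jN_j^T,\quad\sum s_j^2N_j^TN_j\quad\text{are all}\preceq I. \tag{3}$$

Let $W'$ collect the terms with $s_j>1$, and let $W''$ collect the others. Both inherit these four bounds, and $\|W''\|_{\{1,4\}}\le1$.

For the terms of $W'$, (3) also holds with $s_j$ in place of $s_j^2$. So for matrices $P,Q$ of unit Frobenius norm,

$$\Big|\sum_{s_j>1}s_j\operatorname{tr}(M_j^TPN_jQ)\Big|\le\Big(\sum_{s_j>1}s_j\|M_j^TP\|_F^2\Big)^{1/2}\Big(\sum_{s_j>1}s_j\|N_jQ\|_F^2\Big)^{1/2}\le1 .$$

This says that $\|W'\|_{\{1,2\}}\le1$, and hence $\|W''\|_{\{1,2\}}\le2$. The same computation with $N_j^T$ in place of $N_j$ gives $\|W'\|_{\{1,3\}}=\|W'\|_{\{2,4\}}\le1$.

Now apply (F3) to $W''(\cdot,v,\cdot,y)$ as a series in $v$. Its variance parameter is the larger squared norm of two matrices, each of which is a Gaussian series in $y$. Apply (F3) to these as well. With the required probability,

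$$\|W''(\cdot,v,\cdot,y)\|\le CL\max\big(\|W''\|_{\{1\}},\|W''\|_{\{1,4\}},\|W''\|_{\{1,2\}},\|W''\|_{\{3\}}\big).$$

For $W'(u,\cdot,\cdot,y)$, the same argument involves the sets $\{2\}$, $\{2,4\}$, $\{1,2\}$ and $\{3\}$. ∎

### Proof of Lemma 5.2

**Step 1: removing heavily measured directions.** Let $\eta=d^{-C_1}$. For subspaces $X,Y\subset\mathbb R^D$, define

$$\mathcal M_{X,Y}(N)=\mathcal M(\Pi_XN\Pi_Y),\qquad\Omega=\eta I+\mathcal M_{X,Y}\mathcal M_{X,Y}^*,\qquad\mathcal B=\Omega^{-1/2}\mathcal M_{X,Y}.$$

Write $\mathcal B(N)=(\langle A_l,N\rangle)_{l\le p}$. Then $A_l=\Pi_XA_l\Pi_Y$ and $\mathcal B\mathcal B^*+\eta\Omega^{-1}=I$. In particular $\|\mathcal B\|\le1$.

Start from $X=Y=\mathbb R^D$, and let $r'=C_2rL$. If a unit vector $e\in X$ has $\sum_l\|A_l^Te\|^2>r'$, replace $X$ by $X\cap e^\perp$. This replaces $\Omega$ by $\Omega^{1/2}(I-\Xi)\Omega^{1/2}$, where $\Xi$ is the Gram matrix of the vectors $A_l^Te$. So $\log\det\Omega$ decreases by at least $\operatorname{tr}\Xi>r'$. Treat $Y$ in the same way.

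The quantity $\log\det\Omega$ ranges over an interval of length at most $CpL$. For $C_2$ large, the process therefore stops within $D/2$ steps. At that point

$$\dim X,\ \dim Y\ge D/2,\qquad\sum A_lA_l^T\preceq r'I,\qquad\sum A_l^TA_l\preceq r'I. \tag{4}$$

**Step 2: imitating a matrix of rank $2k$.** Let $b=\lceil C_3r'L^2\rceil$. We have $bJ\le D$ if $c$ is small. Take independent standard Gaussian vectors $u_a,v_a$ for $a\le2k$, and $y_{ij}$ for $i\le J$, $j\le b$. Define

$$T=\sum_a\Pi_Xu_av_a^T\Pi_Y,\qquad S_i=\frac1b\sum_j\Pi_Yy_{ij}y_{ij}^T\Pi_Y,\qquad Q_i(\xi)=\mathcal B\big((\mathcal B^*\xi)S_i\big)+\eta\Omega^{-1}\xi .$$

Let $\Psi(y)$ be the matrix with rows $(A_ly)^T$. Then

$$Q_i=\frac1b\sum_j\Psi(y_{ij})\Psi(y_{ij})^T+\eta\Omega^{-1},\qquad\mathbb EQ_i=I .$$

By (4), $\Psi(y)$ is a Gaussian series with variance parameter at most $r'$. By (F3), $\|\Psi(y)\|^2\le Cr'L$ outside an event of probability at most $d^{-10}$, and this event contributes at most $1/4$ to the mean of $\Psi\Psi^T$. Applying (F4) to the truncated matrices, we find that $\|I-Q_i\|\le1/2$ for all $i$ with probability at least $0.99$.

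Put $R_0=I$. Let $R_i=(I-Q_i)R_{i-1}$ if $\|I-Q_i\|\le1/2$, and $R_i=0$ otherwise. Thus $\|R_i\|\le2^{-i}$ always. Define

$$N=\sum_{i=1}^J(\mathcal B^*R_{i-1}\mathcal BT)\,S_i .$$

On the event above, the sum telescopes to give

$$\mathcal B(T-N)=\Big(R_J+\eta\Omega^{-1}\sum_iR_{i-1}\Big)\mathcal BT .$$

Since $T-N=\Pi_X(T-N)\Pi_Y$, we have $\mathcal M(T-N)=\Omega^{1/2}\mathcal B(T-N)$. With high probability $\|T\|_F\le d^2$, and then

$$\|\mathcal M(T-N)\|\le\big(2d^22^{-J}+2\sqrt\eta\big)\|T\|_F\le d^{-K}.$$

**Step 3: the difference is large.** The objects $S_i$, $R_{i-1}$ and $T$ are independent. Also $\mathbb ES_i^2\preceq(3D/b)I$ and $\mathbb E\|\mathcal BT\|^2\le2kp$. Hence

$$(\mathbb E\|N\|_F^2)^{1/2}\le2\sqrt{6kpD/b}\le10D\sqrt{kr/b}.$$

So $\|N\|_F\le\sqrt k\,D/8$ with probability at least $0.99$.

With high probability, the matrices with columns $\Pi_Xu_a$ and $\Pi_Yv_a$ both have smallest singular value at least $\sqrt D/2$. Then

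$$\sigma_k(T-N)\ge\sigma_{2k}(T)-\sigma_{k+1}(N)\ge D/4-D/8=D/8 .$$

**Step 4: writing $T-N$ with Gaussian pairs.** A projector is the average of the identity and a reflection. So $T$ is a sum of $8k$ terms $\frac14xy^T$ with $(x,y)\sim\gamma$.

For $N$, define $W_i(u,v,x,y)=2^{i-1}\langle R_{i-1}\mathcal B(uv^T),\mathcal B(xy^T)\rangle$. Then

$$N=\sum_{i,j}\frac{2^{1-i}}b\,n_{ij}\,(\Pi_Yy_{ij})^T,\qquad n_{ij}=\sum_aW_i(u_a,v_a,\cdot,y_{ij}).$$

We have $\|W_i\|_{\{1,2\}}\le1$. For a unit vector $e$, (4) gives $\|W_i(e,\cdot,\cdot,\cdot)\|_F^2\le\sum_l\|A_l^Te\|^2\le r'$, and likewise in the other three arguments. So $[W_i]\le\sqrt{r'}$.

The form $W_i$ depends only on the batches before $i$. Split it by Lemma D.1, and write $n_{ij}=n'_{ij}+n''_{ij}$ accordingly. Let $\beta=CL\sqrt{kr'}$.

Condition on the earlier batches, on $y_{ij}$ and on all the $v_a$. Then $n''_{ij}/\beta$ is a linear function of the $u_a$, so it is a centered Gaussian vector. By Lemma D.1, its covariance $\Theta$ satisfies $\Theta\preceq I$ except with probability $2kd^{-5}$.

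When $\Theta\preceq I$, draw a fresh $g\sim N(0,I-\Theta)$ and set $x^\pm=n''_{ij}/\beta\pm g$. Otherwise let $x^\pm$ be fresh standard Gaussian vectors. In both cases each of $x^\pm$ is conditionally standard, so $(x^\pm,y_{ij})\sim\gamma$. In the first case $n''_{ij}=\frac\beta2(x^++x^-)$.

Treat $n'_{ij}$ in the same way, conditioning on the $u_a$ instead of the $v_a$. Finally split $\Pi_Y$ as before. Each $n_{ij}(\Pi_Yy_{ij})^T$ becomes a sum of eight terms $\frac\beta4xy^T$ with $(x,y)\sim\gamma$.

Outside an event of probability at most $d^{-2}$, this writes $T-N$ as a sum of $8k+8bJ\le CrL^4$ terms. Their deterministic coefficients have total absolute value at most $2k+4\beta\le C\sqrt{kr}L^2$. A union bound over the events of Steps 2–4 concludes the proof. ∎

### Proof of Theorem 4.1

Let $m=rd$ and $K=A+3$. Let $\kappa(w)=w/(3\sqrt d)$ if $\|w\|\le3\sqrt d$, and $\kappa(w)=0$ otherwise. We view $\kappa$ as a map from $\mathbb R^{2D}$ to the unit ball of $\mathbb R^d$.

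Consider the constant function $1$ and the coordinates of $w\mapsto\Phi(\kappa(w))+\Phi(-\kappa(w))$. Let $\phi$ be an orthonormal basis of their span in $L^2(\gamma)$. It has $p\le m+1\le4rD$ coordinates. Outside a null set $\mathcal N$, each of the original functions is a fixed linear combination of them.

**A signed measure annihilating the features.** Apply Lemma 5.1 and then Lemma 5.2. Set

$$\mu=\sum_ic_i\,\nu_{x_i,y_i},\qquad e=\int\phi\,d\mu .$$

Each pair has law $\gamma$, so Lemma 5.1 applies to every term. By Markov's inequality and a union bound, there is an outcome for which

$$\sigma_k(H)\ge D/8,\qquad\|e\|\le d^{-A-1},\qquad|\mu|(\mathcal N)=0,\qquad\max_i\|(x_i,y_i)\|\le2\sqrt d .$$

For this outcome, $\mu$ is supported in the ball of radius $3\sqrt d$. It is also supported in the span $E$ of the columns of $G$ and the vectors $(x_i,0)$ and $(0,y_i)$, and $\dim E\le CrL^4$.

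Let $\mu'=\mu-\langle e,\phi\rangle\gamma$. By orthonormality, $\int\phi\,d\mu'=0$ and the correction has total variation at most $\|e\|$. The total variation of $\mu'$ is at most $B=C\sqrt{kr}\,L^4$.

**Two distributions.** The positive and negative parts of $\mu'/B$ have equal mass. Push them forward by $\kappa$, symmetrize, and put the missing mass at $0$. This gives distributions $\pi_\pm$ on the unit ball with the same sketch, each with mass at most $\|e\|$ outside $E$.

By property 2 of Lemma 5.1,

$$\Big\|\Delta-\frac{\mathcal S(H)}{9dB}\Big\|\le\frac{\|e\|}B .$$

Since $\operatorname{tr}\bar\Sigma\le1$, Lemma 2.3 applies with $R=1$ and $\theta=1/(300B)$.

We obtain two distributions with the same sketch, such that every projector has excess risk at least $c\sqrt{k/r}\,L^{-4}$ for one of them. Choose the constant in $r^+$ so that $r^+\ge\dim E+2k$. Both covariances then satisfy $\lambda_j\le1/j$ for all $j$, and $\lambda_j\le d^{-A}$ for $j>r^+$.

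**Rescaling.** Let $a=r^+\bar\lambda_{r^+}\le1$. Apply the construction to $\Phi(\sqrt a\,\cdot)$ and multiply the samples by $\sqrt a$. For $j\le r^+$, the eigenvalues are at most $a/j\le\bar\lambda_j$. For $j>r^+$, they are at most $d^{-A}\le\bar\lambda_j$.

Both distributions therefore lie in $\mathcal P(\bar\lambda)$, and the excess risk is at least

$$c\,a\sqrt{k/r}\,L^{-4}\ge c\sqrt{kr}\,\bar\lambda_{r^+}.\qquad∎$$

## E Proof of Proposition 4.2

Let $P$ be optimal for $\Sigma=\Sigma_\pi$, and put $\Sigma_k=P\Sigma P$ and $e=\|\mathcal M(\Sigma)-\mathbf y\|$. Splitting the spectrum of $\Sigma-\Sigma_k$ into consecutive blocks of size $2k$ gives

$$\|\mathcal M(\Sigma-\Sigma_k)\|\le\sqrt{1+\delta}\,\big(\|\Sigma-\Sigma_k\|_F+\mathcal R^\star/\sqrt{2k}\big).$$

Moreover $\|\Sigma-\Sigma_k\|_F^2\le\lambda_k\mathcal R^\star$. Since $\Sigma_k$ is feasible for the decoder, the RIP yields

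$$\|\hat\Sigma-\Sigma_k\|_F\le C_\delta\big(\sqrt{\lambda_k\mathcal R^\star}+\mathcal R^\star/\sqrt k+e\big).$$

Let $Z=\langle\Sigma_k,P-\hat P\rangle$. Then $\Delta\mathcal R(\pi,\hat P)\le Z$, because $\langle\Sigma-\Sigma_k,P-\hat P\rangle\le0$. Also

$$Z=\langle\Sigma_k,I-\hat P\rangle\ge\lambda_k\langle P,I-\hat P\rangle=\tfrac12\lambda_k\|P-\hat P\|_F^2,\qquad\|P-\hat P\|_F^2\le2k .$$

By the optimality of $\hat P$ for $\hat\Sigma$,

$$Z\le\|\hat\Sigma-\Sigma_k\|_F\,\|P-\hat P\|_F\le C_\delta\big(\sqrt{Z\mathcal R^\star}+\mathcal R^\star+\sqrt k\,e\big).$$

Solving for $Z$ proves the claim. ∎
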